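\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Se}{\mathcal{S}_\varepsilon}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\nn}{\mathsf{n}}

\title{\LARGE\bf Converse Robust Adaptive Control Barrier Functions:\\
$p+1$ Barriers Certify Adaptive Safety with a Margin,\\ and $p$ May Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
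A converse theorem is proved for adaptive safety.
The systems considered are control affine, with measured state, compact convex input and parameter sets, a bounded constraint set, and $p$ unknown parameters that enter the uncontrolled dynamics linearly.
Some causal controller, with arbitrary memory, keeps such a system safe with a positive margin against disturbances and parameter drift if and only if $p+1$ coupled robust adaptive control barrier functions satisfy strict barrier inequalities.
The barriers use gradient adaptation with leakage, a least-squares filter, and hysteresis switching among finitely many modes.
For any prescribed margin they can be chosen so that, on the unperturbed plant, they never override a controller having that margin.
Switching is unnecessary exactly when a robustly safe Lipschitz dynamic feedback exists.
The number $p+1$ is sharp: for every $p$, a linear system with convex constraints is kept safe by integral control but admits no $p$ such barriers.
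The results concern existence, and the certified margin can be much smaller than the prescribed one.
\end{abstract}

\section{Introduction}
A control barrier function (CBF) turns a state constraint into an inequality on the input that can be enforced by a quadratic program (QP)~\cite{ames}.
When the model has unknown parameters, a safe controller may need to probe the system, remember the outcome, and only then commit to a maneuver.
Adaptive barrier functions replace this reasoning with a parameter estimate and an inequality.
A designer who fails to find one cannot tell whether the task is impossible or the method is too weak.
This work settles that question for safety with a positive margin.
The answer depends on how many barriers are used.

Adaptive CBFs were introduced in~\cite{taylor}.
Lopez, Slotine, and How~\cite{lopez} relaxed their invariance condition with robust adaptive CBFs (RaCBFs), and used set membership identification to reduce conservatism further.
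Later work treats unmatched parameters~\cite{unmatched}, persistent excitation~\cite{gutierrez}, composite adaptation~\cite{kamaldar}, high-order tuners~\cite{mirtaba}, and backup controllers~\cite{das}.
These results give sufficient conditions.
Limits on what a safe controller can learn are given in~\cite{saligrama}, but they concern regret and not certificates.
Adaptive control Lyapunov functions are known to be necessary for designs that already have a Lyapunov function quadratic in the parameter error~\cite{krstic}.
The converse barrier theorems of~\cite{ratschan,liu,maghenem} apply to a given closed loop.
With the parameter as a state, they yield a function that depends on it arbitrarily and cannot be evaluated online.
Minimax control is exact on a space of sets~\cite{bertsekas}, and reduces to least-squares statistics for quadratic disturbance penalties~\cite{didinsky,rantzer}, but it does not provide RaCBFs.
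We know of no earlier result that derives adaptive barriers from the mere existence of a safe controller.

Three results are established for the class of systems in Assumption~\ref{as:main}.
First, if any causal controller is safe with a positive margin, then there are $p+1$ coupled RaCBFs, and conversely.
They may use auxiliary states and finitely many modes, and no matching or excitation condition is needed.
Second, a single mode suffices exactly when some locally Lipschitz dynamic feedback remains bounded and safe under small perturbations of the whole loop.
Third, $p$ barriers with constant gains do not suffice in general, whatever the auxiliary states, modes, and derivative-free adaptation laws.
In the same example, certifying a disturbance of fixed size takes exponentially many barriers.

Several known tools are used.
The barriers are coupled as in vector barrier certificates~\cite{sogokon}.
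The given controller is simulated on a virtual plant, following the guide and extremal aiming methods of~\cite{krasovskii}.
The filter, its log-determinant estimate, and the hysteresis logic go back to~\cite{kreisselmeier}, \cite{lai}, and~\cite{morse}.
Passing the estimate through an implicit transformation before it is used is an idea of Praly~\cite{praly}.

\section{Problem Formulation \& Preliminaries}
The plant has the same form as in~\cite{lopez},
\begin{equation}
\dot{x}=F(x,u,\theta):=f(x)-\Delta(x)^\top\theta+B(x)u,
\label{eq:plant}
\end{equation}
where $x\in\mathbb{R}^n$ is measured, $u\in\U$, and $\theta\in\Theta\subset\mathbb{R}^p$ is unknown, with $p\geq1$.
The state must remain in a set $\X$.
Vectors carry the Euclidean norm and matrices the Frobenius norm.

\begin{assumption}
\label{as:main}
The maps $f$ and $B$ are locally Lipschitz and $\Delta:\mathbb{R}^n\to\mathbb{R}^{p\times n}$ is $C^2$.
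The sets $\U$ and $\Theta$ are nonempty, compact, and convex.
The set $\X$ is bounded and open.
\end{assumption}

An \emph{$\eps$-scenario} $\omega=(\theta(\cdot),d(\cdot))$ consists of an $\eps$-Lipschitz path in $\Theta$ and a measurable disturbance with $|d|\leq\eps$, both on $[0,\infty)$.
It acts through
\begin{equation}
\dot{x}=F(x,u,\theta(t))+d(t),\qquad x(0)=x_0.
\label{eq:pert}
\end{equation}
For a fixed $x_0$, a \emph{controller} assigns to each $\eps$-scenario a measurable $\U$-valued input $u_\omega$, and hence a trajectory $x_\omega$.
An $\eps$-scenario $\omega'$ \emph{explains} $(\omega,t)$ if $(x_\omega,u_\omega)$ satisfies \eqref{eq:pert} for $\omega'$ almost everywhere on $[0,t]$.

\begin{definition}
A controller is \emph{causal} if $u_{\omega'}=u_\omega$ almost everywhere on $[0,t]$ whenever $\omega'$ explains $(\omega,t)$.
\end{definition}

This includes every deterministic feedback on the past of $x$ whose closed loop has unique solutions.
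No continuity or bound on memory is required.

\begin{definition}
A causal controller is \emph{$\eps$-safe} if, in every $\eps$-scenario, $x_\omega(t)$ stays at distance at least $\eps$ from the complement of $\X$ for all $t\geq0$.
The set of initial states that have an $\eps$-safe controller is $\Se$.
\end{definition}

The number $\eps$ is called the \emph{margin}.
The sets $\Se$ grow as $\eps$ decreases.

\section{Adaptive Safety with Several Barriers}
\subsection{Background}
An RaCBF $h(x,\hth)$ with gain $\Gamma\succ0$ restricts the input by
\begin{equation}
\frac{\partial h}{\partial x}F(x,u,\Lambda)\geq-\alpha(h-c_0),\quad
\Lambda=\hth-\Gamma\Big(\frac{\partial h}{\partial\hth}\Big)^{\!\top},
\label{eq:racbf}
\end{equation}
where $\alpha$ is of extended class $\mathcal{K}_\infty$ and $c_0$ bounds $\frac12(\hth-\theta)^\top\Gamma^{-1}(\hth-\theta)$~\cite{lopez}.
Safety is proved with the composite function
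\[
H=h-\tfrac12(\hth-\theta)^\top\Gamma^{-1}(\hth-\theta).
\]
Under the law $\dot{\hth}=\Gamma\Delta(\partial h/\partial x)^\top$, the left side of \eqref{eq:racbf} equals $\dot H$.
Since $H\geq h-c_0$, it follows that
\begin{equation}
\dot H+\lambda H\geq0,\qquad \lambda=\frac{\alpha(h-c_0)}{h-c_0}.
\label{eq:comp}
\end{equation}
The multiplier $\lambda$ does not depend on $\theta$, and it extends continuously to $h=c_0$ if $\alpha$ is $C^1$.
The next definition is a strict vector form of \eqref{eq:comp}.

\subsection{Coupled RaCBFs}
A \emph{compensator} has estimates $\hth_1,\dots,\hth_N\in\mathbb{R}^p$, an auxiliary state $\eta$ of any finite dimension, and a mode $m$ from a finite set.
Let $\xi=(x,\eta,\hth_1,\dots,\hth_N)$.
In each mode, $\dot\eta$ and $\dot{\hth}_i$ are affine in $u$, with coefficients that are locally Lipschitz functions of $\xi$ alone.
A change of mode leaves $\xi$ unchanged.
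Given constant gains $\Gamma_i\succ0$ and $C^1$ functions $h_i^m$, set
\[
H_i^m(\xi,\theta)=h_i^m(\xi)-\tfrac12(\hth_i-\theta)^\top\Gamma_i^{-1}(\hth_i-\theta).
\]
Let $\dot H_i^m(\xi,u,\theta)$ be its derivative along \eqref{eq:plant} and the compensator.
It is affine in each of $u$ and $\theta$ separately.

\begin{definition}
\label{def:main}
The functions $h_i^m$ form a \emph{coupled RaCBF of size $N$} on $\X_0\subset\X$ if there are $\delta>0$, a bounded open set $Z$ on which $x\in\X$, open sets $Z_m$, and continuous functions $\lambda^m_{ij}(\xi)$ with $\lambda^m_{ij}\leq0$ for $i\neq j$, such that the following hold.

\smallskip
\noindent(B1) Each $x_0\in\X_0$ extends to an initial state $\xi_0\in Z\cap Z_{m_0}$ with $H_i^{m_0}(\xi_0,\theta)\geq0$ for all $i$ and all $\theta\in\Theta$.

\smallskip
\noindent(B2) $\min_iH_i^m(\xi,\theta)<0$ for all $\xi\in\partial Z$, $m$, and $\theta\in\Theta$.

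\smallskip
\noindent(B3) At each $\xi\in\overline Z\cap\overline{Z_m}$ some $u\in\U$ is \emph{admissible}, meaning
\begin{equation}
\min_{\theta\in\Theta}\Big[\dot H_i^m+\sum_j\lambda^m_{ij}H_j^m\Big]\geq\delta,\quad i=1,\dots,N.
\label{eq:adm}
\end{equation}

\noindent(B4) At each $\xi\in Z\cap\partial Z_m$ there is a successor mode $m'$ with $\xi\in Z_{m'}$ and $h_i^{m'}(\xi)\geq h_i^m(\xi)+\delta$ for all $i$.
\end{definition}

The mode $m$ is kept while $\xi\in Z_m$ and is replaced by its successor on $\partial Z_m$.
Condition \eqref{eq:adm} consists of $N$ inequalities that do not involve the true parameter.

\begin{lemma}
\label{lem:sound}
Given a coupled RaCBF on $\X_0$, admissible inputs keep \eqref{eq:plant} in $\X$ for all $x_0\in\X_0$ and $\theta\in\Theta$.
Moreover, $\X_0\subset\Se$ for some $\eps>0$.
This margin is attained by a feedback that is locally Lipschitz in each mode and switches finitely often in bounded time.
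\end{lemma}
\begin{proof}
Since $\U$ is convex, a partition of unity gives in each mode a smooth feedback satisfying \eqref{eq:adm} with $\delta/2$.
While $\xi\in Z$, an $\eps$-scenario changes $\dot H_i$ by $O(\eps)$.
Thus for small $\eps$, under this feedback or any admissible input,
\[
\frac{d}{dt}H_i+\sum_j\lambda_{ij}H_j\geq0 .
\]
Each switch raises $h_1$ by $\delta$, while $h_1$ and $\dot h_1$ are bounded, so switches cannot accumulate.

Let $Y=\sum_i\max(-H_i,0)$.
The signs of $\lambda_{ij}$ give $\dot Y\leq CY$ almost everywhere for a constant $C$.
Also $Y(0)=0$, and $Y$ does not increase at a switch, so $Y=0$.
Hence $\xi$ stays among the points of $\overline Z$ where $\min_iH_i^m\geq0$ for some $(m,\theta)$.
By (B2) these form a compact subset of $Z$, so $x$ stays a fixed distance inside $\X$.
\end{proof}

The next example shows why modes are allowed.
It is an instance of Buridan's principle~\cite{lamport}.

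\begin{example}
\label{ex:modes}
Let $\dot y=y-y^3+(\theta+u)/10$ and $\dot s=-s/10$, with $|\theta|\leq1$, $|u|\leq1/2$, and $(y_0,s_0)=(0,1)$.
Let $\X=\{|y|<2,\ s<2,\ |y|+s>1/2\}$.
Apply $u=0$ until $t=1$, and then $u=\pm1/2$ according to the sign of $y(1)$.
If $y(1)\geq0$, then $\theta\geq-O(\eps)$ up to $t=5$, so $\dot y\geq0.64y+0.04$ for $0\leq y\leq0.6$.
The state enters the invariant set $y\geq0.6$ before $t=5$, while $s>0.6$.
The other sign is symmetric, so this controller has a positive margin.
For a safe locally Lipschitz controller, $y(10)$ would be continuous in $\theta$ and have opposite signs at $\theta=\pm1$.
It would then vanish for some $\theta$, which is unsafe because $s(10)<1/2$.
\end{example}

\subsection{Converse Theorems}
The main result reverses Lemma~\ref{lem:sound}.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:main} hold, let $0<\eps\leq1$ with $\Se\neq\emptyset$, and let $\Gamma\succ0$.
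Then there is a coupled RaCBF of size $p+1$ on all of $\Se$, with $\Gamma_i=\Gamma$ and the following properties.

\smallskip
\noindent(a) The state $\eta$ is that of the filter \eqref{eq:filter}, of order $n+p(p+3)/2$, and the adaptation laws are
\begin{equation}
\dot{\hth}_i=\Gamma\Delta(x)\Big(\frac{\partial h_i^m}{\partial x}\Big)^{\!\top}-\sum_j\lambda^m_{ij}\hth_j.
\label{eq:law}
\end{equation}

\noindent(b) Suppose any $\eps$-safe controller drives the plant, with constant $\theta\in\Theta$ and $d=0$, while the compensator runs alongside it.
Then every $u\in\U$ is admissible at every time.

\smallskip
\noindent Consequently, a nonempty set $\X_0$ lies in $\Se$ for some $\eps>0$ if and only if it carries a coupled RaCBF of size $p+1$.
\end{theorem}

\begin{theorem}
\label{thm:lip}
Under Assumption~\ref{as:main}, the following are equivalent for a nonempty set $\X_0$.

\smallskip
\noindent(i) There are $\eps>0$, a locally Lipschitz feedback $u=\kappa(x,\zeta)\in\U$, $\dot\zeta=g(x,\zeta)\in\mathbb{R}^k$, and initial values $\zeta_0(x_0)$ with the following property.
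The closed loop, viewed as a plant without input and with some bounded open constraint set in $\X\times\mathbb{R}^k$, is $\eps$-safe from $(x_0,\zeta_0(x_0))$ for all $x_0\in\X_0$.

\smallskip
\noindent(ii) There is a coupled RaCBF on $\X_0$ with one mode.

\smallskip
\noindent(iii) There is a coupled RaCBF on $\X_0$ with one mode and size $p+1$.
\end{theorem}

Four comments are in order.
First, Theorem~\ref{thm:main}(b) addresses conservatism along trajectories, and not only in the initial state.
One set of barriers lets every $\eps$-safe controller act unchanged on the unperturbed plant, including controllers that probe.
Second, tolerance to slow drift cannot be dropped from the equivalence, since Lemma~\ref{lem:sound} shows that strict barrier inequalities provide it.
Third, the margin that the barriers certify is positive but may be much smaller than $\eps$.
Section~\ref{sec:example} shows that such a loss is unavoidable.
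Lastly, the proof is not an efficient synthesis procedure, and no bound is claimed on the number of modes.

\section{Data-Driven Safe Sets}
The proof of Theorem~\ref{thm:main} first replaces the memory of an arbitrary controller by a least-squares statistic.
It then finds a controlled invariant set for that statistic.

\subsection{Least-Squares Filter}
Choose $M,R\geq1$ such that, on $\overline\X\times\U\times\Theta$, one has $|\theta|\leq R$ and both $F$ and $\Delta$ are bounded by $M$ and $M$-Lipschitz in $x$.
Set
\[
\gamma=\frac{\eps}{4R},\quad c=\frac{\eps}{16MR},\quad A=16pR,\quad Q=\frac{M^2R+2p}{\gamma}.
\]
A small $\nu\in(0,1)$ will be fixed later.
Write $\dot\Delta$ for the derivative of $\Delta$ along $F$.
Choose $\rho>0$ so that $|\dot\Delta\,(x-w)|\leq\gamma\nu$ on the same set whenever $|x-w|\leq2\rho$, and let $a=(M+2)/\rho$.

The filter has state $\eta=(w,P,\hat q)$, with $P$ symmetric:
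\begin{equation}
\begin{aligned}
\dot w&=a(x-w),\\
\dot P&=\Delta\Delta^\top-\gamma(P-\nu I),\\
\dot{\hat q}&=\Delta\,(f+Bu-\dot w)-\gamma q,
\end{aligned}
\label{eq:filter}
\end{equation}
where $q=\hat q-\Delta(x)(x-w)$.
It starts at $(x_0,\nu I,0)$ and does not use $\dot x$.
The analysis uses the equivalent coordinates $z=(x,w,P,q)$, in which
\[
\dot q=\Delta\Delta^\top\theta-\gamma q-\dot\Delta\,(x-w).
\]
Write $\dot z=\F(z,u,\theta)$.
This field is locally Lipschitz and jointly affine in $(u,\theta)$.
For a fixed candidate $\vt\in\Theta$, the residual $e_\vt=q-P\vt$ obeys
\begin{equation}
\dot e_\vt=\Delta\Delta^\top(\theta-\vt)-\gamma e_\vt+\varrho_\vt,\quad|\varrho_\vt|\leq2\gamma\nu R,
\label{eq:res}
\end{equation}
provided $x\in\overline\X$ and $|x-w|\leq2\rho$.
Call $\theta\in\Theta$ \emph{plausible} at $z$ if $|e_\theta|\leq A\nu$.

\subsection{Safe Filter States}
Let $\mathcal B$ be the compact set of $z$ with
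\[
x\in\overline\X,\quad|x-w|\leq\rho,\quad P\succeq\tfrac\nu2I,\quad\tr P\leq Q,\quad|q|\leq Q.
\]
On a neighborhood of $\mathcal B$ define
\begin{gather*}
V_\vt=e_\vt^\top P^{-1}e_\vt,\qquad E=\nu^{1/4}\log\det(2P/\nu),\\
S_\vt=\nu^{-1/2}V_\vt+E,\qquad\mathcal E(z)=\{\vt\in\Theta:S_\vt(z)<1\}.
\end{gather*}
The set $\mathcal E(z)$ holds the parameters that the filter has not ruled out.

A \emph{guide} is a pair $(\bar x,\mathcal I)$ of the form
\[
\bar x=x_\omega(t),\qquad\mathcal I=\{\theta'(t):\omega'\text{ explains }(\omega,t)\},
\]
for some $\eps$-safe controller from some initial state, some $\eps$-scenario $\omega$, and some $t\geq0$.
It records a state that a safe controller can reach, together with what that controller then knows.
In particular, $(x_0,\Theta)$ is a guide for each $x_0\in\Se$.
Let $\K_0$ be the set of $z\in\mathcal B$ for which some guide satisfies
\begin{equation}
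|x-\bar x|\leq c+E(z),\qquad\mathcal E(z)\subset\mathcal I,
\label{eq:guide}
\end{equation}
and let $\K$ be the closure of $\K_0$.

\begin{lemma}
\label{lem:step}
If $\nu$ is small enough, then $x\in\X$ on $\K$ and there are $\sigma,\tau_0>0$ with the following property.
For every $z\in\K_0$, every $\theta$ plausible at $z$, and every $\tau\in(0,\tau_0]$, some $u\in\U$ satisfies
\[
z+\tau\big(\F(z,u,\theta)+\sigma b\big)\in\K_0\quad\text{for all }|b|\leq1.
\]
\end{lemma}

\begin{lemma}
\label{lem:pass}
If $\nu$ is small enough, then $z(t)\in\K_0$ for all $t$ whenever an $\eps$-safe controller drives the plant with constant $\theta\in\Theta$ and $d=0$.
\end{lemma}

The difficulty in Lemma~\ref{lem:step} is that a causal controller can learn instantly, whereas the filter cannot.
The guide is therefore held still whenever the regressor points in a direction that the filter has not yet resolved.
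The plant moves away from the guide during that time, but $E$ grows faster than the distance between them.
Since $E$ is uniformly small, the distance stays small.

\section{A Safety Filter with $p+1$ Barriers}
\label{sec:filter}
Let $\nn_1,\dots,\nn_{p+1}\in\mathbb{R}^p$ be the unit vertices of a centered regular simplex.
Its inradius is $1/p$, so
\begin{equation}
\sum_i\nn_i=0,\qquad\min_i\nn_i^\top e\leq-|e|/p\quad\text{for all }e.
\label{eq:simplex}
\end{equation}
The modes are the points $m$ of a finite set $\mathcal M\subset\K$.
With $\psi(\vt)=\frac12\vt^\top\Gamma^{-1}\vt$, define
\begin{align}
\phi^m(z)&=1-|z-m|^2/r^2,\nonumber\\
W_i^m(z,\vt)&=\phi^m(z)+\frac{\nn_i^\top(q-P\vt)}{8\nu R},\label{eq:W}\\
h_i^m(z,\hth_i)&=\min_{\vt\in\Theta^+}\big[KW_i^m(z,\vt)+\psi(\vt-\hth_i)\big].\label{eq:h}
\end{align}
The multipliers are $\lambda^m_{ii}=\gamma-\mu^m_i$ and $\lambda^m_{ij}=-\mu^m_j$ for $j\neq i$.
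The Appendix chooses $\mathcal M$, the constants $r,K,\delta_0>0$, the smooth functions $\mu^m_j(z)\geq0$, and the compact convex neighborhood $\Theta^+$ of $\Theta$.
The resulting controller has four parts.

\smallskip
\noindent\textbf{1) Select mode (Nearest Neighbor)}

\noindent Keep $m$ while $\phi^m>\max_{m'\in\mathcal M}\phi^{m'}-\delta_0$.
Otherwise, and at the initial time, take a maximizer.

\smallskip
\noindent\textbf{2) Transform estimates (Projection)}

\noindent The minimizer $\Lambda_i$ in \eqref{eq:h} is the projection of $\hth_i+K\Gamma P\nn_i/(8\nu R)$ onto $\Theta^+$ in the norm of $\Gamma^{-1}$.
It equals $\hth_i-\Gamma(\partial h_i^m/\partial\hth_i)^\top$, as in \eqref{eq:racbf}.

\smallskip
\noindent\textbf{3) Select input (QP if $\U$ is a polytope)}

\noindent Take the $u\in\U$ closest to a desired input such that, for $i=1,\dots,p+1$,
\begin{equation}
\frac{\partial h_i^m}{\partial z}\F(z,u,\Lambda_i)\geq K\Big[\frac\gamma4-\sum_j\lambda^m_{ij}W_j^m(z,\Lambda_i)\Big].
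\label{eq:qp}
\end{equation}

\noindent\textbf{4) Update compensator (Integration)}

\noindent Integrate \eqref{eq:law} and \eqref{eq:filter}, with $\hth_i(0)=0$.

\smallskip
The Appendix shows that \eqref{eq:qp} is always feasible and implies admissibility.
The structure of \eqref{eq:W} explains the count.
The average of the $W_i^m$ is $\phi^m$, which keeps $z$ near $\K$.
Their separate signs confine the residual of the true parameter to a simplex.
The learning is done by the filter, and the envelope \eqref{eq:h} converts inequalities that are affine in $\theta$ into RaCBF form.

\section{Illustrative Example}
\label{sec:example}
A vehicle with position $y\in\mathbb{R}^p$ and air velocity $v\in\mathbb{R}^p$ flies into a narrowing corridor in an unknown wind:
\begin{equation}
\dot y=v-\theta,\qquad\dot v=u,\qquad\dot s=-s/2.
\label{eq:wind}
\end{equation}
Both $\U$ and $\Theta$ are the closed unit ball, $x_0=(0,0,3)$, and
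\[
\X=\{|y|<s+\tfrac1{32},\ |v|<3,\ s<4\}.
\]
The plant is linear, the constraints are convex, and the regressor is constant with full rank.

\begin{theorem}
\label{thm:lower}
For every $p\geq1$, system \eqref{eq:wind} has the following properties.

\smallskip
\noindent(a) A saturated integral controller satisfies condition (i) of Theorem~\ref{thm:lip} on $\{x_0\}$, with a margin $\eps_0>0$ independent of $p$.

\smallskip
\noindent(b) Every coupled RaCBF on $\{x_0\}$ has size $N\geq p+1$.

\smallskip
\noindent(c) Let $0<D<1$.
If the input in (B3) satisfies \eqref{eq:adm} for all additive plant disturbances with $|d|\leq D$, then $N\geq e^{pD^2/2}$.
\end{theorem}

The smallest size for \eqref{eq:wind} is therefore exactly $p+1$.
Even with one unknown parameter a single barrier fails, and raising the adaptation gain does not help.
By (a) and (c), the disturbance level that $p+1$ barriers can certify tends to zero with $p$, although the achievable margin does not.

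\begin{remark}
Once a well-posed feedback is given, the proof of (b) uses \eqref{eq:adm} only with $\delta=0$.
It therefore also excludes the nonstrict inequality \eqref{eq:comp}, if that inequality holds for every $\theta\in\Theta$ at the states the loop can visit under piecewise constant parameters.
It does not cover certificates with time-varying gain matrices, or adaptation laws driven by $\dot x$.
\end{remark}

\section{Conclusion}
For the systems of Assumption~\ref{as:main}, safety with a positive margin under any causal controller is equivalent to the existence of $p+1$ coupled RaCBFs, and $p$ barriers can be too few.
Adaptation, data, and a switching logic thus make the barrier method complete for this class.
Open problems include efficient synthesis, matching upper bounds for disturbances of fixed size, and parameters that multiply the input.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
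\emph{Step 1: estimates.}
Let $z\in\mathcal B$, $u\in\U$, $\vt\in\Theta$, and let $\theta$ be plausible.
In this step, asymptotic notation refers to $\nu\to0$ and is uniform in these variables.
Since $Q$ does not depend on $\nu$, one has $0\leq E=o(1)$.
Also $V_\theta\leq2A^2\nu$, so $S_\theta=o(1)$.

Let $\ell=\tr(\Delta^\top P^{-1}\Delta)$.
By Cauchy--Schwarz,
\begin{equation}
|\Delta^\top\beta|^2\leq\ell\,\beta^\top P\beta\quad\text{for all }\beta\in\mathbb{R}^p.
\label{eq:cs}
\end{equation}
Moreover, $\dot E=\nu^{1/4}\tr(P^{-1}\dot P)\geq\nu^{1/4}(\ell-p)$.
Take $\beta=P^{-1}e_\vt=P^{-1}e_\theta+\theta-\vt$, so that $|\beta|\leq2A+2R$.
By \eqref{eq:filter}, \eqref{eq:res}, and \eqref{eq:cs},
\begin{align*}
\dot V_\vt&=2\beta^\top\dot e_\vt-\beta^\top\dot P\beta\\
&=-\gamma V_\vt+|\Delta^\top(\theta-\vt)|^2-|\Delta^\top P^{-1}e_\theta|^2\\
&\qquad+2\beta^\top\varrho_\vt-\gamma\nu|\beta|^2\\
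&\geq-\gamma V_\vt-2A^2\nu\ell-O(\nu).
\end{align*}
Hence $\dot S_\vt\geq-\gamma S_\vt+\frac12\nu^{1/4}\ell-o(1)$ for small $\nu$.

Fix $\nu$ so small that this last $o(1)$ is at most $\gamma/8$ and
\begin{gather*}
E\leq c,\qquad S_\theta\leq\tfrac14,\qquad p\nu^{1/4}\leq\tfrac{\eps}{32},\\
\nu^{-1/12}\geq M+4,\qquad2\nu^{1/12}\leq\tfrac\eps8.
\end{gather*}
By \eqref{eq:guide}, on $\K$ the state $x$ is at distance at least $\eps-2c>0$ from the complement of $\X$.
Since $P(\theta-\vt)=e_\vt-e_\theta$, every $\vt\in\mathcal E(z)$ satisfies
\begin{equation}
(\vt-\theta)^\top P(\vt-\theta)\leq\big(\sqrt{V_\vt}+\sqrt{V_\theta}\big)^2\leq4\sqrt\nu.
\label{eq:diam}
\end{equation}

\emph{Step 2: one small step.}
Let $z\in\K_0$ and $z'=z+\tau(\F+\sigma b)$.
If $\sigma$ and $\tau_0$ are small, then Taylor's theorem gives, uniformly,
\begin{align}
E(z')&\geq E(z)+\tau\big(\nu^{1/4}\ell-\tfrac{\eps}{16}\big),\label{eq:Estep}\\
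S_\vt(z')&\geq(1-\gamma\tau)S_\vt(z)+\tau\big(\tfrac12\nu^{1/4}\ell-\tfrac\gamma4\big).\label{eq:Sstep}
\end{align}
For $\sigma\leq\gamma\nu/2$ and small $\tau_0$, one also has $x'\in\X$ and
\begin{align*}
P'&\succeq\big[(1-\gamma\tau)\tfrac\nu2+\tau(\gamma\nu-\sigma)\big]I\succeq\tfrac\nu2I,\\
\max(\tr P',|q'|)&\leq(1-\gamma\tau)Q+\tau(M^2R+2p)=Q,\\
|x'-w'|&\leq(1-a\tau)\rho+\tau(M+2)=\rho.
\end{align*}
So $z'\in\mathcal B$ for every $u$.
Let $(\bar x,\mathcal I)$, arising from $(\omega,t)$, be a guide for $z$.
It remains to choose $u$ and find a guide for $z'$.

\emph{Step 3: the case $\ell\geq\nu^{-1/3}$.}
Keep the guide and take any $u$.
Here $\nu^{1/4}\ell\geq M+4$, so \eqref{eq:Estep} gives
\[
|x'-\bar x|\leq c+E(z)+\tau(M+1)\leq c+E(z').
\]
By \eqref{eq:Sstep}, $S_\vt(z)\geq1$ implies $S_\vt(z')\geq1$.
Thus $\mathcal E(z')\subset\mathcal E(z)\subset\mathcal I$.

\emph{Step 4: the case $\ell<\nu^{-1/3}$.}
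Since $\theta\in\mathcal E(z)\subset\mathcal I$, some $\omega_1$ explains $(\omega,t)$ and has parameter $\theta$ at time $t$.
Redefine $\omega_1$ after $t$ to have the constant parameter $\theta$ and the constant disturbance
\[
d=\frac{\eps}{4c}(x-\bar x),\qquad|d|\leq\frac\eps2.
\]
By causality, $\omega_1$ and $\omega$ have the same state and input on $[0,t]$.
Let $(\bar x',\mathcal I')$ be the guide arising from $(\omega_1,t+\tau)$.
Let $u\in\U$ be the average of $u_{\omega_1}$ over $[t,t+\tau]$, which does not depend on $b$.
Then $\bar x'=\bar x+\tau(F(\bar x,u,\theta)+d)+O(\tau^2)$, and so
\begin{align*}
|x'-\bar x'|&\leq\Big(1-\frac{\tau\eps}{4c}+\tau M\Big)(c+E(z))+\sigma\tau+O(\tau^2)\\
&\leq c+E(z)-\tfrac{3}{16}\eps\tau+\sigma\tau+O(\tau^2).
\end{align*}
For small $\sigma$ and $\tau_0$, this is at most $c+E(z')$ by \eqref{eq:Estep}.

Now let $\vt\in\mathcal E(z')$ and set $\vt_0=\vt+2\gamma\tau(\theta-\vt)\in\Theta$.
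By \eqref{eq:Sstep}, $(1-\gamma\tau)S_\vt(z)<1+\gamma\tau/4$.
The function $S_\vt(z)$ is nonnegative and convex in $\vt$, so
\begin{align*}
S_{\vt_0}(z)&\leq(1-\gamma\tau)^2S_\vt(z)+2\gamma\tau S_\theta(z)\\
&\leq(1-\gamma\tau)(1+\gamma\tau/4)+\gamma\tau/2<1.
\end{align*}
Thus $\vt_0\in\mathcal E(z)\subset\mathcal I$.
Take a scenario that explains $(\omega,t)$ and has parameter $\vt_0$ at time $t$.
On $[t,t+\tau]$ let its parameter $\theta'(\cdot)$ move linearly to $\vt$, at speed at most $4\gamma R=\eps$.
On that interval give it the disturbance
\[
d'=d+\Delta(x_{\omega_1})^\top(\theta'-\theta).
\]
By \eqref{eq:cs} and \eqref{eq:diam}, $|\Delta(x)^\top(\vt_0-\theta)|\leq2\nu^{1/12}\leq\eps/8$.
Since $|x_{\omega_1}-x|\leq2c+O(\tau)$ on the interval,
\[
|d'|\leq\tfrac\eps2+\tfrac\eps8+4MRc+O(\tau)=\tfrac78\eps+O(\tau)\leq\eps.
\]
This is an $\eps$-scenario, and it explains $(\omega_1,t+\tau)$.
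Hence $\vt\in\mathcal I'$, and $(\bar x',\mathcal I')$ is a guide for $z'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
The equations for $x-w$, $P$, and $q$ are stable linear filters, and the bounds on their inputs give $z(t)\in\mathcal B$.
By \eqref{eq:res}, $|e_\theta|\leq2\nu R$, so $\theta$ is plausible.
For $t\leq c/M$, the guide $(x_0,\Theta)$ satisfies \eqref{eq:guide}.

For $t>c/M$, use the guide of the actual trajectory, for which $\bar x=x(t)$.
Given $\vt\in\mathcal E(z(t))$, define on $[0,t]$
\[
\theta'(s)=\theta+e^{-\gamma(t-s)/2}(\vt-\theta),\quad d'=\Delta(x)^\top(\theta'-\theta).
\]
This pair reproduces the trajectory and ends at $\vt$.
The path $\theta'$ lies in $\Theta$ and has speed at most $\gamma R\leq\eps$.
Since
\[
P(t)=\nu I+\int_0^te^{-\gamma(t-s)}\Delta\Delta^\top ds,
\]
inequality \eqref{eq:diam} gives $\int_0^t|d'|^2ds\leq4\sqrt\nu$.
The function $d'$ is Lipschitz with constant $L=3RM^2$.
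If $|d'|>\eps$ somewhere, the integral would be at least $\frac{\eps^2}{8}\min(\eps/L,c/M)$, which is impossible for small $\nu$.
So $(\theta',d')$ extends to an $\eps$-scenario, and $\vt\in\mathcal I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\nu$ as in Lemmas~\ref{lem:step} and~\ref{lem:pass}.
The set $\K$ is compact and contains the initial value of $z$ for every $x_0\in\Se$.
Let $Z'$ be its open $2r$-neighborhood.
Take $r$ so small that
\[
r\leq\sigma/\gamma,\qquad(1+R)r<A\nu/2,
\]
that $x\in\X$ and $|x-w|\leq2\rho$ on $\overline{Z'}$, and that $\F$ changes by at most $\sigma/2$ between points of $\overline{Z'}$ at distance at most $r$.
For now let $m$ range over all of $\K$.

\emph{Step 1: aiming.}
Let $z\in\overline{Z'}$, and let $m$ be a nearest point of $\K$.
Choose $u^*\in\U$ to maximize $\dot\phi^m(z,u,\theta)$.
The same $u^*$ works for all $\theta$, because $\F$ is jointly affine in $(u,\theta)$.
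The claim is that, for this input and every $\theta\in\Theta$,
\begin{equation}
\min_jW_j^m(z,\theta)\geq0\ \Longrightarrow\ \dot\phi^m+\gamma\phi^m\geq\gamma.
\label{eq:aim}
\end{equation}
By \eqref{eq:simplex}, the premise gives $\phi^m\geq0$ and $|e_\theta(z)|\leq8pR\nu=A\nu/2$.
So $\chi:=|z-m|/r\leq1$, and $\theta$ is plausible on a neighborhood of $m$.
If $\chi=0$, then $\dot\phi^m=0$ and $\phi^m=1$, and the claim holds.

Otherwise let $b=(z-m)/|z-m|$.
Apply Lemma~\ref{lem:step} at points of $\K_0$ converging to $m$.
By compactness of $\U$, for each small $\tau$ there is $u_\tau$ with
\[
m+\tau\big(\F(m,u_\tau,\theta)+\sigma b\big)\in\K.
\]
This point is no closer to $z$ than $m$ is.
Letting $\tau\to0$ gives $u\in\U$ with $b^\top\F(m,u,\theta)\leq-\sigma$, and hence $b^\top\F(z,u,\theta)\leq-\sigma/2$.
For $u^*$, therefore, $\dot\phi^m\geq\sigma\chi/r\geq\gamma\chi$.
Then $\dot\phi^m+\gamma\phi^m\geq\gamma(\chi+1-\chi^2)\geq\gamma$, proving \eqref{eq:aim}.

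\emph{Step 2: multipliers.}
Fix such a pair $(z,m)$ and let $G=\dot\phi^m+\gamma\phi^m-\gamma/2$, evaluated at $u^*$.
The map $\theta\mapsto(G,W_1^m,\dots,W_{p+1}^m)$ is affine.
By \eqref{eq:aim}, the image of $\Theta$ is a compact convex set disjoint from the closed cone $\{G\leq0,\ W_j\geq0\text{ for all }j\}$.
Strict separation gives $\mu_0,\dots,\mu_{p+1}\geq0$ with $\mu_0G-\sum_j\mu_jW_j^m>0$ on $\Theta$.
Increase $\mu_0$ slightly and divide by it.
Then
\begin{equation}
\dot\phi^m+\gamma\phi^m-\sum_j\mu_jW_j^m>\frac\gamma2\quad\text{for all }\theta\in\Theta.
\label{eq:mult}
\end{equation}

The solutions $(u,\mu)$ of \eqref{eq:mult} form a convex set, and each remains a solution for nearby $(z,m)$.
The set $\mathcal N$ of pairs with $z\in\overline{Z'}$ and $m$ nearest to $z$ is compact.
A partition of unity therefore gives smooth solutions $u^m(z)\in\U$ and $\mu^m(z)\geq0$ on a neighborhood $\mathcal N_1$ of $\mathcal N$, with $\mu^m$ defined everywhere.
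Near the diagonal $\{z=m\in\K\}$, the pair $(u,0)$ solves \eqref{eq:mult} for every $u\in\U$.
Multiplying $\mu^m$ by a cutoff, arrange that $\mu^m=0$, and that every $u$ is a solution, on a neighborhood $\mathcal N_0$ of the diagonal.

\emph{Step 3: modes.}
Given a finite set $\mathcal M\subset\K$, call $(z,m)\in\overline{Z'}\times\mathcal M$ \emph{active} if
\[
\phi^m(z)\geq\max_{m'\in\mathcal M}\phi^{m'}(z)-\delta_0.
\]
As $\delta_0\to0$ and $\mathcal M$ becomes dense in $\K$, every limit of active pairs lies in $\mathcal N$.
So $\mathcal M$ and $\delta_0$ can be chosen such that all active pairs lie in $\mathcal N_1$, and those with $z\in\K$ lie in $\mathcal N_0$ and have $\phi^m\geq1/2$.

By \eqref{eq:res} with $\vt=\theta$,
\[
\dot W_i^m+\gamma W_i^m\geq\dot\phi^m+\gamma\phi^m-\gamma/4,
\]
where $\dot W_i^m(z,u,\theta)=\frac{\partial W_i^m}{\partial z}(z,\theta)\,\F(z,u,\theta)$.
Together with \eqref{eq:mult}, this gives
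\begin{equation}
\dot W_i^m+\sum_j\lambda^m_{ij}W_j^m>\frac\gamma4
\label{eq:Wineq}
\end{equation}
at every active pair, for all $i$ and $\theta\in\Theta$.
It holds for $u=u^m(z)$, and for every $u\in\U$ if $z\in\K$.
By compactness, it persists for $\theta$ in the closed $\eps_1$-neighborhood $\Theta^+$ of $\Theta$, for some $\eps_1\in(0,1]$.

\emph{Step 4: adaptation.}
Omit the index $m$.
The minimizer $\Lambda_i$ in \eqref{eq:h} is a projection, so it is unique and Lipschitz in $(P,\hth_i)$.
Hence $h_i$ has the locally Lipschitz derivatives
\[
\frac{\partial h_i}{\partial z}=K\frac{\partial W_i}{\partial z}(z,\Lambda_i),\qquad
\frac{\partial h_i}{\partial\hth_i}=(\hth_i-\Lambda_i)^\top\Gamma^{-1}.
\]
Evaluating \eqref{eq:Wineq} at $\Lambda_i\in\Theta^+$ shows that \eqref{eq:qp} holds for $u=u^m(z)$, and for every $u\in\U$ if $z\in\K$.

In the coordinates $(x,\eta)$, the parameter enters only through $\dot x$.
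With $\partial/\partial x$ taken at fixed $\eta$, as in \eqref{eq:law},
\begin{align*}
\dot H_i&=\frac{\partial h_i}{\partial z}\F(z,u,\Lambda_i)+\frac{\partial h_i}{\partial x}\Delta^\top(\Lambda_i-\theta)\\
&\qquad-(\Lambda_i-\theta)^\top\Gamma^{-1}\dot{\hth}_i\\
&=\frac{\partial h_i}{\partial z}\F(z,u,\Lambda_i)+\sum_j\lambda_{ij}(\Lambda_i-\theta)^\top\Gamma^{-1}\hth_j.
\end{align*}
Using $\Lambda_i$ as a candidate in the minimum that defines $h_j$ gives
\[
H_j\leq KW_j(z,\Lambda_i)+\psi(\Lambda_i)-\psi(\theta)-(\Lambda_i-\theta)^\top\Gamma^{-1}\hth_j,
\]
with equality for $j=i$.
Since $\lambda_{ij}\leq0$ for $j\neq i$, any input satisfying \eqref{eq:qp} yields
\[
\dot H_i+\sum_j\lambda_{ij}H_j\geq\frac{K\gamma}{4}+\big(\psi(\Lambda_i)-\psi(\theta)\big)\sum_j\lambda_{ij}.
\]
The last term is bounded independently of $K$ and of the estimates.
Choose $K$ so that the right side is at least $1$ and $K\geq4\max_\Theta\psi$.

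\emph{Step 5: verification.}
Let $Z=\{z\in Z',\ \max_i|\hth_i|<R_1\}$, and let $Z_m$ be the open set on which part 1) of the controller keeps mode $m$.
Let $\delta=\min(1,K\delta_0)$.
Step~4 gives (B3).
A switch raises every $h_i$ by $K\delta_0$, which gives (B4).

Initially $e_\vt=-\nu\vt$, so $W_i\geq\frac12-\frac14$ on $\Theta^+$.
With $\hth_i=0$, this gives $H_i\geq K/4-\psi(\theta)\geq0$, which is (B1).

Taking $\vt=\theta$ in \eqref{eq:h} gives $H_i\leq KW_i(z,\theta)$.
For $z\in\partial Z'$, the average of the $W_i$ is $\phi^m\leq-3$, so some $H_i$ is negative.
Taking instead $\vt=\theta+\eps_1\Gamma^{-1}\hth_i/|\Gamma^{-1}\hth_i|$ gives $H_i\leq C-\eps_1|\Gamma^{-1}\hth_i|$ for a constant $C$.
So (B2) holds for large $R_1$.

Property (a) holds by construction.
In the setting of (b), Lemma~\ref{lem:pass} gives $z(t)\in\K$, where every input is admissible by Step~4.
The final equivalence follows with Lemma~\ref{lem:sound}.
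\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Clearly (iii) implies (ii).
The proof of Lemma~\ref{lem:sound} is unchanged when a small disturbance acts on all of $\xi$.
So (ii) implies (i), with constraint set $Z$.

Assume (i), with $\eps\leq1$.
The closed loop satisfies Assumption~\ref{as:main} with a one-point input set.
Apply Steps 1--3 of the preceding proof to it.
For $T>0$, define
\[
\phi=\frac1T\log\sum_{m\in\mathcal M}e^{T\phi^m},\quad
\pi_m=e^{T(\phi^m-\phi)},\quad
\mu_j=\sum_m\pi_m\mu_j^m.
\]
The weights $\pi_m$ sum to one, and $\dot\phi=\sum_m\pi_m\dot\phi^m$.
As $T\to\infty$, both $\sum_m\pi_m|\phi-\phi^m|$ and the total weight of the inactive modes tend to zero uniformly on $\overline{Z'}$.

Inequality \eqref{eq:mult} holds with uniform slack on the active pairs, and all modes now share one vector field.
Averaging it with the weights $\pi_m$ shows that, for large $T$, it holds on all of $\overline{Z'}$ with $\phi$ and $\mu$ in place of $\phi^m$ and $\mu^m$.
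Also $\phi\geq1/2$ on $\K$ and $\phi<0$ on $\partial Z'$.
The derivation of \eqref{eq:Wineq} and Steps 4--5 then apply with a single mode.
Including $\zeta$ in $\eta$ gives a compensator for \eqref{eq:plant} for which $u=\kappa$ is admissible.
This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\dot\zeta=y$ with $\zeta(0)=0$, and let $u$ be the projection of $-3v-3y-\zeta$ onto $\U$.
Without saturation or perturbation,
\begin{align*}
y&=-(t+t^2)e^{-t}\theta,\\
v-\theta&=-(1+t-t^2)e^{-t}\theta,\\
u&=(3t-t^2)e^{-t}\theta.
\end{align*}
Thus $|u|\leq0.81$, $|v|\leq2$, and $|y|\leq3e^{-t/2}=s$.
In the variables $(y,v-\theta,\zeta+3\theta)$, the unsaturated loop consists of $p$ copies of one linear system with a triple pole at $-1$.
Disturbances and drift enter as additive inputs.
They change these variables, and also $u$ and $s$, by at most $C\eps$, with $C$ independent of $p$.
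For small $\eps$, the input never saturates, $\zeta$ stays bounded, and the constraints hold with margin.

(b) First note a property of the plant.
If $s\leq1/32$ and $|v-\theta|\geq1/2$, then any input moves $y$ by at least $t/2-t^2/2$ in time $t$.
This equals $1/8$ at $t=1/2$, whereas safety requires $|y|<1/16$ at both ends.
So when $s\leq1/32$,
\begin{equation}
\text{safety under }\theta\text{ requires }|v-\theta|<1/2.
\label{eq:need}
\end{equation}

Take a coupled RaCBF with the feedback of Lemma~\ref{lem:sound}, and omit the mode index.
Let $\psi_i(\theta)=\frac12\theta^\top\Gamma_i^{-1}\theta$, and let $\bar\psi_i$ be its least concave majorant on $\Theta$.
The function $H_i+\psi_i$ is affine in $\theta$.
Hence
\[
\bar H_i:=H_i+\psi_i-\bar\psi_i\leq H_i
\]
is convex in $\theta$.
Initially $H_i+\psi_i$ is an affine majorant of $\psi_i$ by (B1), so $\bar H_i\geq0$.

At a fixed state and input, the function
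\[
J_i=\dot H_i+\sum_j\lambda_{ij}(H_j+\psi_j)-\sum_{j\neq i}\lambda_{ij}\bar\psi_j
\]
is concave in $\theta$.
The barrier inequality gives $J_i\geq\lambda_{ii}\psi_i$ on $\Theta$.
It follows that $J_i\geq\lambda_{ii}\bar\psi_i$, by minimality of $\bar\psi_i$ if $\lambda_{ii}>0$, and by $\bar\psi_i\geq\psi_i$ otherwise.
Equivalently,
\[
\dot{\bar H}_i+\sum_j\lambda_{ij}\bar H_j\geq0.
\]
Switches increase $\bar H_i$.
The comparison argument of Lemma~\ref{lem:sound} therefore keeps every $\bar H_i$ nonnegative at the true parameter.

Run the loop with $\theta=0$ until $s=1/32$.
Denote the state then by $\xi_1$, and its velocity component by $v_1$.
In the current mode, define the convex sets
\[
O_i=\{\theta\in\Theta:\bar H_i(\xi_1,\theta)<0\}.
\]
None of them contains $0$.
If $\theta$ lies in no $O_i$, then all $H_i(\xi_1,\theta)\geq0$, so the loop restarted from $\xi_1$ with parameter $\theta$ is safe.
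By \eqref{eq:need}, $|v_1-\theta|<1/2$.
This applies to $\theta=0$, so it cannot apply to a unit vector.
Hence the sets $O_i$ cover the unit sphere.

Let $g_i$ be a subgradient of $\bar H_i(\xi_1,\cdot)$ at $0$.
If $N\leq p$, some unit vector $\theta$ is orthogonal to $g_1,\dots,g_{N-1}$, and its sign can be chosen so that $g_N^\top\theta\geq0$.
Then $\bar H_i(\xi_1,\theta)\geq\bar H_i(\xi_1,0)\geq0$ for all $i$, which contradicts the covering.

(c) Choose the feedback of Lemma~\ref{lem:sound} so that the barrier inequalities hold for all $|d|\leq D$.
The inequalities for $\bar H_i$ then hold for each such $d$.
For $|\theta|\leq D$, the constant disturbance $d=(\theta,0,0)$ produces the same closed-loop trajectory as $\theta=0$ and $d=0$.
So no $O_i$ meets the ball of radius $D$.
By separation, each $O_i$ lies in a half-space $\{b_i^\top\theta\geq D\}$ with $|b_i|=1$.
Such a half-space contains a fraction at most $e^{-pD^2/2}$ of the unit sphere in $\mathbb{R}^p$~\cite[Lemma~2.2]{ball}.
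The sets $O_i$ cover the sphere, so $Ne^{-pD^2/2}\geq1$.
\end{proof}

\end{document}
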